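# Exact Conditions and Optimal Rates for Preserving Human Calibration in Human-AI Teams

Claude

*Autonomous unpublished manuscript*

## Abstract

We study when a human-AI team can inherit the calibration of a human who communicates only through sampled labels. Nalisnick et al. (2026) showed that the Bayes combination of one label with a model's output fails to do so, provided the combination reveals that output. We extend their theorem to every combination rule and any number of draws, remove the proviso, and prove converses. Under overlap, and for finitely many distinct human beliefs, a calibrated rule exists exactly when the model's evidence can move each belief strictly past every other. With independent features, one or two draws never suffice, three can, and we determine the exact number needed when the model is sufficiently accurate. The minimax calibration error with $m$ draws is then $\Theta(1/m)$ if the model's class-conditional laws are linearly independent and $\Theta(1/\sqrt m)$ otherwise.

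## 1 Introduction

A clinician often knows things about a patient that a diagnostic model does not. When their opinions are merged into one forecast, we would like the forecast to remain valid given what the clinician knows. Otherwise she has a sound reason to overrule it. Formally, the team should be calibrated with respect to the human's partition of the feature space. This is hard to arrange because people usually supply labels rather than probabilities.

Nalisnick, Zhang, Qian and Wang [1] formalized the problem by letting the human's label be a draw from her calibrated belief. Their main negative result concerns one rule (the Bayes combination) and one draw. It also assumes that the model's output can be recovered from the team's. They suggest repeated draws as an asymptotic remedy. This leaves open whether another rule could succeed, whether finitely many draws can be enough, and how fast the error can decay.

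In this work we answer these three questions. The answers depend on a use of the model that the Bayes rule misses: its signal can cancel the sampling noise in the human's labels. Specifically, we:

- **Characterize when any rule preserves the human's calibration** (Theorem 3.1). The result allows dependent features and randomized, adaptive rules. It contains the theorem of [1] as a special case.
- **Determine how many draws are needed** under independent features (Theorem 3.3). The number is the least degree of certain polynomials with positive coefficients, and it is at least three. The Bayes rule fails for every number of draws (Proposition 3.4).
- **Find the minimax calibration error** under independent features (Theorem 4.2). For $K$ classes and a well-conditioned model, an explicit rule achieves $O(K/m)$ without knowing anything about the human. This is optimal in both $K$ and $m$.

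## 2 Background & Related Work

**Notation & Setting.** The label is $Y\in\mathcal Y=\{1,\dots,K\}$ with $K\ge2$, and $e_k$ is the $k$th basis vector. The human's grouping function $\Phi_h$ places each instance in a cell $U$. We take the cells to be countable and of positive probability. The machine supplies a signal $S$ in a standard Borel space. Usually $S=f(\mathbf x)$ is the model's output, but $S=\mathbf x$ is also allowed. The human supplies draws $H_1,H_2,\ldots\in\mathcal Y$.

An *$m$-draw rule* computes a forecast $g\in\Delta^{K-1}$ from $S$, $H_{1:m}$ and an independent random seed, where $m\ge1$. A *sequential rule* also decides from what it has seen when to stop drawing, and stops almost surely. The Bayes rule is $g^*=\mathbb P(Y\mid S,H_{1:m})$. We write $\operatorname{ri}$ for relative interior.

### 2.1 Statistical Calibration

We may want calibration with respect to some of the machine's information as well as the human's. Let $\Psi$ be a grouping function of $S$ with finitely many cells, each of positive probability, and put $T=\Psi(S)$.

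**Definition 2.1. Calibration and Calibration Error.** The calibration error of $g$ is
$$\mathrm{CE}(g)=\mathbb E\,\big\|\mathbb P(Y\mid g,U,T)-g\big\|_1 .$$
We call $g$ *calibrated w.r.t. $(\Phi_h,\Psi)$* if $\mathrm{CE}(g)=0$. When $\Psi$ is constant, we say *calibrated w.r.t. $\Phi_h$*.

This is the generalized calibration of [1, Definition 2.2]. It also controls accuracy. Let $\bar q=\mathbb P(Y\mid U,T)$. Expanding $\|(e_Y-g)+(g-\bar q)\|_2^2$ and conditioning the cross term on $(g,U,T)$ gives
$$\mathbb E\|e_Y-g\|_2^2\le \mathbb E\|e_Y-\bar q\|_2^2+2\,\mathrm{CE}(g).\tag{1}$$
So a calibrated team has Brier loss no worse than an oracle that sees both cells.

### 2.2 Prior Work on Combining Predictions

Our starting point is the following result.

**Theorem 2.2. Failure of the Bayes rule** [1, Theorem 3.2]. *Let $S=f(\mathbf x)$ and $m=1$. Suppose there are cells $u,u'$ and a model output $v$ such that:*

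1. *some label is drawn with positive probability in both cells;*
2. *$S=v$ has positive probability in both cells;*
3. *$\mathbb P(Y\mid S=v,U=u)\ne\mathbb P(Y\mid S=v,U=u')$;*
4. *$S$ is a function of $g^*$.*

*Then $g^*$ is not calibrated w.r.t. $\Phi_h$.*

The same paper gives an analogue for the confusion-matrix rule of Kerrigan et al. [2]. Corvelo Benz and Gomez Rodriguez [3] motivate calibration with respect to a human's confidence, which they take to be observed. Peng et al. [4], Guo et al. [5], and Tang and Zhang [6] aggregate experts who report probabilities. Shi et al. [7] show that exchanging probabilities can be strictly more powerful than exchanging actions. Ahdritz et al. [8] use repeated labels to train and evaluate higher-order predictors.

In the fairness literature, calibration within groups is closely tied to *sufficiency*. Benger and Ligett [9] study the geometry of sufficient binary classifiers when group membership is observed. In our problem the group is hidden and is seen only through the draws.

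Several of our tools are classical. We split posteriors as in Bayesian persuasion [10] and invert confusion matrices as in learning with label noise [11]. The rule of Section 4 uses the exchangeability idea behind Venn predictors [12]. It also uses the fact, familiar from differential privacy [13], that binomial noise hides a unit shift. The rate lower bounds use the methods of Assouad and Le Cam [14].

### 2.3 Assumptions on Human and Model

The first assumption holds throughout. It is the model of the human in [1], with repeated draws.

**Assumption 2.3. Calibrated Human.** Let $p^u=\mathbb P(Y\mid U=u)$ be the human's *belief*. Given $U=u$, the draws are i.i.d. from $p^u$ and independent of $(S,Y)$.

The second is used only where stated. Let $P_k$ be the law of $S$ given $Y=k$.

**Assumption 2.4. Independent Features.** $S\perp U\mid Y$, and $P_1,\dots,P_K$ have the same null sets.

The condition on null sets says that the machine never rules a label out with certainty. It holds when $S$ is a calibrated softmax output.

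## 3 Exact Calibration Through Combination

We first ask which teams admit a calibrated rule, and then how many draws such a rule needs.

### 3.1 Existence of a Calibrated Rule

**Shared Feature Space.** Here $S$ and $U$ may be dependent given the label. Define
$$q_u(s)=\mathbb P(Y\mid U=u,S=s),\qquad \bar q_{u,t}=\mathbb P(Y\mid U=u,T=t).$$
The *reach* $C_{u,t}$ is the convex hull of the support of $q_u(S)$ given $U=u,T=t$. This compact set describes how far the rest of the machine's evidence could move the forecast $\bar q_{u,t}$. We say that *overlap* holds if every $p^u$ has full support and the laws of $S$ given $U=u$ all have the same null sets.

**Theorem 3.1. Characterization of teams that can be calibrated.**

*(a) Suppose that $p^u$ and $p^{u'}$ give positive probability to a common label. Suppose also that, for some $t$, the laws of $S$ given $(u,t)$ and given $(u',t)$ are defined and not mutually singular. If $C_{u,t}\cap C_{u',t}=\emptyset$, then no $m$-draw rule is calibrated w.r.t. $(\Phi_h,\Psi)$, for any $m$.*

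*(b) Under overlap, if some sequential rule is calibrated w.r.t. $(\Phi_h,\Psi)$, then*
$$\bar q_{u',t}\in\operatorname{ri}C_{u,t}\qquad\text{for all }u,u',t.\tag{2}$$

*(c) Under overlap, suppose that there are finitely many cells, with distinct beliefs. If (2) holds, then for every sufficiently large $m$ some $m$-draw rule is calibrated w.r.t. $(\Phi_h,\Psi)$.*

The proof is in Appendix B. Part (a) uses only the two named cells, so the rest of the partition may be arbitrary.

To recover Theorem 2.2, take $\Psi=\mathbb I[S=v]$. Conditions 1 and 2 give the hypotheses of (a). The two reaches are single points, and they differ by condition 3. Condition 4 makes $T$ a function of the forecast, so calibration w.r.t. $\Phi_h$ is the same as calibration w.r.t. $(\Phi_h,\Psi)$. Theorem 2.2 therefore holds for every $m$ and with any rule in place of $g^*$.

Taking $\Psi$ constant answers the question without condition 4. In the setting of (c), condition (2) is necessary and sufficient. In particular, adaptive stopping cannot calibrate a team for which every fixed number of draws fails.

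**Independent Features.** For binary labels, the condition says that the model can outweigh the human's whole range of opinion in either direction.

**Corollary 3.2. A likelihood-ratio threshold.** *Let $K=2$ and let Assumption 2.4 hold. Suppose there are finitely many cells, with odds $o_u=p^u_2/p^u_1\in(0,\infty)$, and that $\omega=\max_u o_u/\min_u o_u>1$. Let $\Lambda=(dP_2/dP_1)(S)$. A rule calibrated w.r.t. $\Phi_h$ exists if and only if*
$$\mathbb P(\Lambda>\omega)>0\quad\text{and}\quad\mathbb P(\Lambda<1/\omega)>0 .$$

*Proof.* Cells with equal beliefs induce the same law of $(S,Y,H_1,H_2,\dots)$, so we may merge them. Overlap holds, and $q_u(S)$ has odds $o_u\Lambda$. Hence (2) says that $\operatorname{ess\,inf}\Lambda<o_{u'}/o_u<\operatorname{ess\,sup}\Lambda$ for all $u,u'$. ∎

### 3.2 The Number of Draws

For $w\in\mathcal Y^m$, write $p^u(w)=\prod_i p^u_{w_i}$. Define the *degree* $m^*$ of the human as the least $m$ such that, for all labels $k\ne l$, there are coefficients $W_{kl}(w)>0$ with
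$$\frac{p^u_l}{p^u_k}=\sum_{w\in\mathcal Y^m}W_{kl}(w)\,p^u(w)\qquad\text{for every cell }u.\tag{3}$$
Put $m^*=\infty$ if there is no such $m$. The degree depends only on the set of beliefs.

**Theorem 3.3. The degree is the number of draws needed.** *Let Assumption 2.4 hold, and suppose that the beliefs have full support and are not all equal.*

*(a) No $m$-draw rule with $m<m^*$ is calibrated w.r.t. $\Phi_h$.*

*(b) With finitely many cells, $m^*$ is finite. There is also an $\epsilon_0>0$, depending only on the human, with the following property. If some classifier $\hat y(S)$ has error at most $\epsilon_0$ in every class, then some $m^*$-draw rule is calibrated w.r.t. $\Phi_h$.*

*(c) For two distinct beliefs $p,p'$, let $d_+=\max_k\log(p'_k/p_k)$ and $d_-=\max_k\log(p_k/p'_k)$. Then*
$$m^*\ \ge\ \big\lfloor 2+\max\{d_+/d_-,\ d_-/d_+\}\big\rfloor\ \ge\ 3 .$$
*The first inequality is an equality if there are no other beliefs. If $K=2$ and there are at least $n$ distinct beliefs, then $m^*\ge n-1$.*

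The proof is in Appendix C. In this setting every rule with one or two draws fails, however accurate the model is. Conditions 2–4 of Theorem 2.2 are not assumed, so continuous model outputs are covered. For binary labels and infinitely many beliefs, every fixed number of draws fails.

**An Example with Three Draws.** Let $K=2$, with two equally likely cells in which $p_2=2/3$ and $p_2=1/3$. Let $S$ be the label, flipped with probability $\epsilon$. The team follows $S$ unless all three draws oppose it. With $z=18\epsilon$, the odds of $Y=2$ given that the team chooses 2 are
$$\frac{2(26-z)}{8+z}\quad\text{and}\quad\frac{19-z}{2(1+z)}$$
in the two cells. They agree when $3z^2-89z+48=0$, which gives $\epsilon=(89-\sqrt{7345})/108\approx0.0305$. The other choice is symmetric. Assigning the common probability, about $0.856$, to the chosen label is thus a deterministic rule that is exactly calibrated w.r.t. $\Phi_h$.

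The Bayes rule never achieves this.

**Proposition 3.4. $g^*$ fails for every number of draws.** *Under the hypotheses of Theorem 3.3, $g^*$ is not calibrated w.r.t. $\Phi_h$ for any $m$.*

The proof is in Appendix D. With repeated draws, therefore, the failure of $g^*$ does not imply the failure of other rules.

## 4 Approximate Calibration Through Combination

We now ask how small the error can be made with $m$ draws, under Assumption 2.4. Fix $P_1,\dots,P_K$ and $\Psi$, and put $L_k(t)=P_k(\Psi=t)>0$. A *human* is any distribution over cells together with a belief for each cell. It determines the joint law through $Y\sim p^U$ and $S\sim P_Y$. Define
$$\mathcal E_m=\sup_{\text{humans}}\ \inf_{m\text{-draw rules}}\ \mathrm{CE}(g).$$

**Definition 4.1. Decodable Signal.** The signal is *$B$-decodable* if there is a measurable $\hat e(s)\in\mathbb R^K$ with $\sum_k\hat e_k(s)=1$ and $\|\hat e(s)\|_1\le B$, such that
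$$\mathbb E[\hat e(S)\mid Y=k,T=t]=e_k\qquad\text{for all }k,t.$$

Let $\beta>0$ be the total mass of the largest measure lying below all of $P_1,\dots,P_K$.

**Theorem 4.2. Optimal calibration error.**

*(a) The signal is $B$-decodable for some finite $B$ if and only if $P_1(\cdot\mid t),\dots,P_K(\cdot\mid t)$ are linearly independent for every $t$. In that case a single $m$-draw rule satisfies, for every human,*
$$\mathrm{CE}(g)\ \le\ 8\,\mathbb E\sum_{k}\sqrt{\frac{p^U_k}{m}}\exp\Big(-\frac{m\,p^U_k}{144B^2}\Big)+4e^{-m/6}\ \le\ \frac{46BK}{m}.$$

*(b) For every signal, $\mathcal E_m\ge\frac{\beta^2}{160}\min\{1,K/m\}$.*

*(c) If the signal is not decodable, then $c_0/\sqrt m\le\mathcal E_m\le2\sqrt{K/m}$, where $c_0>0$ does not depend on $m$.*

The proof is in Appendix E. If the beliefs are bounded away from zero, the first bound in (a) is exponentially small in $m$.

**The Rule.** Given $U$, the true label is exchangeable with the draws. If we could add it to them, the resulting histogram would be exactly calibrated w.r.t. $\Phi_h$. We cannot see $Y$, but after random thinning one extra label changes the law of the counts only slightly. A change that small can be simulated from $S$.

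Let $b_N$ be the $\mathrm{Binomial}(N,1/2)$ mass function, let $\varepsilon=1/(3B)$, and set
$$\rho(N,j)=\begin{cases} j/(N+1-j)&\text{if }|2j-N-1|\le\varepsilon(N+1),\\ 1&\text{otherwise.}\end{cases}$$

1. Sample $\tilde m\sim\mathrm{Poisson}(m/2)$. If $\tilde m>m$, set $n=0$ and go to step 3. Otherwise let $N_k$ count label $k$ among the first $\tilde m$ draws.
2. Sample $n=(n_1,\dots,n_K)$ with probability
$$\Big(\prod_l b_{N_l}(n_l)\Big)\sum_k\hat e_k(S)\,\rho(N_k,n_k).\tag{4}$$
3. Output $g_k\propto n_kL_k(T)$, or the uniform vector if $n=0$.

**The Cost of Revealing the Model's Output.** Suppose $S$ equals the label with probability $3/4$ and is uniform otherwise. Take $\Psi$ constant. Then $\beta=1/4$, and $\hat e(s)=\frac43e_s-\frac1{3K}\mathbf 1$ gives $B\le5/3$. Hence $\mathcal E_m=\Theta(\min\{1,K/m\})$ with universal constants.

A rule that satisfies condition 4 of Theorem 2.2 has the same error for constant $\Psi$ as for $\Psi(s)=s$. By part (c), such rules have worst-case error $\Omega(m^{-1/2})$ for fixed $K$. Here condition 4 costs a quadratic increase in the number of draws.

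**Continuous Model Outputs.** Suppose $S=f(\mathbf x)$ is calibrated and has a density on the simplex. Then $P_k$ has density proportional to $f_k$ with respect to the law of $S$. A linear dependence within a cell would confine $f$ to a hyperplane with positive probability, which is impossible. So every finite binning $\Psi$ of the model's output is decodable. Joint calibration w.r.t. the human and the bins then has rate $\Theta(1/m)$, and (1) gives the corresponding accuracy guarantee.

## 5 Discussion, Limitations, Future Work

Whether sampled labels can carry a human's calibration depends on the model. Evidence that the forecast does not reveal can be used to cancel sampling noise. Theorem 3.1 says how much evidence is needed for exact cancellation, Theorem 3.3 says how many draws are needed, and Theorem 4.2 gives the best worst-case error.

**Limitations.** We assume conditionally independent draws, which repeated questioning of one person may not provide. Our general constructions are randomized. The exact ones require knowledge of the joint distribution, and the rule of Section 4 requires $\hat e$ and $L$. Theorem 3.1(c) assumes finitely many cells with distinct beliefs. The bounds in Theorem 4.2 are not matched in their dependence on $B$ and $\beta$. Calibration w.r.t. $\Phi_h$ alone can also cost accuracy: the three-draw example is less accurate than its model.

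**Future Work.** It would be useful to find the number of draws needed for a fixed model of moderate accuracy, and the most accurate rule among the calibrated ones. Learning these rules from data, and obtaining rates for shared features, are also open.

## A Auxiliary Lemmas

We use three facts about a nonempty convex set $C\subseteq\mathbb R^d$ [15, Theorems 6.1, 6.3, 11.6].

- **(F1)** If $a\in\operatorname{ri}C$ and $b\in C$, then $\theta a+(1-\theta)b\in\operatorname{ri}C$ for $0<\theta\le1$.
- **(F2)** $C$ and its closure have the same relative interior.
- **(F3)** If $v\in C\setminus\operatorname{ri}C$, some affine function is nonnegative on $C$, zero at $v$, and not identically zero on $C$.

The *hull* of a bounded random vector is the convex hull of its support. A *tilt* is a random variable $\phi$ with $\mathbb E\phi=1$ and $0<\inf\phi\le\sup\phi<\infty$. The first lemma is standard.

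**Lemma A.1.** *Let $\xi$ be a bounded random vector with hull $C$. Then $v\in\operatorname{ri}C$ if and only if $v=\mathbb E[\phi\xi]$ for some tilt $\phi$. In particular, $\mathbb E\xi\in\operatorname{ri}C$.*

*Proof.* Let $v=\mathbb E[\phi\xi]$, which lies in $C$. If $v\notin\operatorname{ri}C$, the function in (F3) has tilted mean zero. It then vanishes on the support of $\xi$, and hence on $C$, a contradiction.

For the converse, let $D$ be the set of points $\mathbb E[\phi'\xi]$ with $\phi'\ge0$ bounded and of mean one. This is a convex subset of $C$. Normalized indicators of small balls show that its closure contains the support, so its closure is $C$. By (F2), $\operatorname{ri}C\subseteq D$. If $v\in\operatorname{ri}C$, then $v+\delta(v-\mathbb E\xi)\in\operatorname{ri}C$ for small $\delta>0$. Write this point as $\mathbb E[\phi'\xi]$ and take $\phi=(\phi'+\delta)/(1+\delta)$. ∎

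The next lemma gives both exact constructions.

**Lemma A.2.** *Let $\mu_1,\dots,\mu_n$ be probability measures on a space $\Omega$. Let $\xi_i:\Omega\to\mathbb R^d$ be bounded, with mean $\bar\xi_i$ and hull $C_i$ under $\mu_i$. Suppose that $\bar\xi_k\in\operatorname{ri}C_i$ for all $i,k$.*

*(i) There are points $v_1,\dots,v_{2n}\in\bigcap_iC_i$, a number $\eta>0$, and probability kernels $\kappa_i(j\mid x)\ge\eta$ from $\Omega$ to $\{1,\dots,2n\}$ such that*
$$\int\kappa_i(j\mid x)\,\big(\xi_i(x)-v_j\big)\,\mu_i(dx)=0\qquad\text{for all }i,j.\tag{5}$$

*(ii) If $M$ is an $n\times n$ stochastic matrix with all $M_{ii}\ge1-\eta/4$, there are probability kernels $\tilde\kappa_k$ with $\sum_kM_{ik}\tilde\kappa_k=\kappa_i$ for all $i$.*

*Proof.* (i) Let $c=\frac1n\sum_k\bar\xi_k$. Set $v_k=\bar\xi_k$ and $v_{n+k}=\bar\xi_k+\delta(\bar\xi_k-c)$. For small $\delta>0$, all these points lie in every $\operatorname{ri}C_i$. Their average is $c$, and $v_i=(v_{n+i}+\delta c)/(1+\delta)$. So $v_i=\sum_j\alpha_{ij}v_j$ for a strictly positive probability vector $(\alpha_{ij})_j$.

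Lemma A.1 gives tilts $\phi_{ij}$ with $\int\phi_{ij}\xi_i\,d\mu_i=v_j$. Define
$$\kappa_i(j\mid x)=\gamma\,\alpha_{ij}\phi_{ij}(x)+\mathbb I[j=i]\Big(1-\gamma\sum_l\alpha_{il}\phi_{il}(x)\Big).$$
For small $\gamma>0$, these are probability kernels bounded below by some $\eta>0$. The first term contributes zero to (5). The second appears only when $j=i$, and it contributes
$$(\bar\xi_i-v_i)-\gamma\sum_l\alpha_{il}(v_l-v_i)=0 .$$

(ii) In the maximum absolute row sum norm, $\|I-M\|\le\eta/2\le1/2$. Thus $M$ is invertible and $\|M^{-1}-I\|\le\eta$. Put $\tilde\kappa_k=\sum_i(M^{-1})_{ki}\kappa_i$. Its entries are within $\eta$ of those of $\kappa_k$, so they are nonnegative. They sum to one because the rows of $M^{-1}$ do. ∎

## B Proof of Theorem 3.1

Given $(U,S)$, the label is independent of the draws and the seed. Hence $\mathbb P(Y\mid g,U,S)=q_U(S)$ for every rule. If $g$ is calibrated, then almost surely
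$$g=\mathbb E[q_U(S)\mid g,U,T]\in C_{U,T}.\tag{6}$$
Fix $t$, and let $\nu_u$ be the law of $g$ given $U=u,T=t$.

**Part (a).** Given $(u,t)$, the input $(S,H_{1:m})$ has the product law $\mathbb P(S\in\cdot\mid u,t)\otimes(p^u)^{\otimes m}$. By hypothesis, the input laws for $u$ and $u'$ lie above a common nonzero measure. Applying the rule shows that $\nu_u$ and $\nu_{u'}$ do too. If $g$ were calibrated, (6) would place these two laws on disjoint sets, a contradiction.

**Part (b).** For a finite string $w$, suppose the signal is $s$ and the draws begin with $w$. Let $\kappa(A\mid s,w)$ be the probability, over the seed, that the rule stops after exactly $|w|$ draws and outputs a point of $A$. Since the rule stops almost surely,
$$\nu_u(A)=\sum_w p^u(w)\int\kappa(A\mid s,w)\,\mathbb P(ds\mid u,t).$$
Under overlap, whether this sum vanishes does not depend on $u$. So the $\nu_u$ have a common support. Let $D$ be its convex hull. By (6), $D\subseteq C_{u,t}$ for every $u$.

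By calibration, $\nu_u$ has mean $\bar q_{u,t}$. Lemma A.1 then gives $\bar q_{u,t}\in\operatorname{ri}D$ for every $u$. Hence, for small $\delta>0$,
$$z=\bar q_{u',t}+\delta(\bar q_{u',t}-\bar q_{u,t})\in D\subseteq C_{u,t}.$$
Lemma A.1, applied to $q_u(S)$, also gives $\bar q_{u,t}\in\operatorname{ri}C_{u,t}$. Since $\bar q_{u',t}=(z+\delta\bar q_{u,t})/(1+\delta)$, fact (F1) yields (2).

**Part (c).** For each $t$, apply Lemma A.2 with $\mu_u=\mathbb P(S\in\cdot\mid u,t)$ and $\xi_u=q_u$. This gives points $v^t_j$ and kernels $\kappa^t_u$. There are finitely many $t$, so one $\eta$ serves for all of them.

Let $\hat U$ be the cell whose belief is nearest to the empirical distribution of $H_{1:m}$. The beliefs are distinct, so $M_{uu'}=\mathbb P(\hat U=u'\mid U=u)$ tends to the identity as $m\to\infty$. For large $m$, part (ii) of the lemma supplies kernels $\tilde\kappa_u^t$. The rule samples $J\sim\tilde\kappa^T_{\hat U}(\cdot\mid S)$ and outputs $g=v^T_J$.

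Given $U$, the estimate $\hat U$ is independent of $(S,Y)$. So the law of $J$ given $(U,S,Y)$ is $\kappa^T_U(\cdot\mid S)$. Equation (5) now says that $\mathbb P(Y\mid J,U,T)=v^T_J=g$. The tower property gives calibration. ∎

## C Proof of Theorem 3.3

Assumptions 2.3 and 2.4 imply that $S\perp(U,H_{1:m})\mid Y$.

**Part (a).** Let a calibrated $m$-draw rule have output kernel $\kappa(\cdot\mid s,w)$. Define
$$\nu_{k,w}=\int\kappa(\cdot\mid s,w)\,P_k(ds),\qquad \nu_{k,u}=\sum_wp^u(w)\,\nu_{k,w},\qquad\nu_u=\sum_kp^u_k\,\nu_{k,u}.$$
The last two are the laws of $g$ given $(Y,U)=(k,u)$ and given $U=u$. Calibration means that
$$p^u_k\,\nu_{k,u}(dv)=v_k\,\nu_u(dv).$$
In particular, $\{v_k=0\}$ is null for $\nu_{k,u}$. Since $p^u(w)>0$, it is null for every $\nu_{k,w}$. Since the $P_l$ have the same null sets, it is null for every $\nu_{l,w}$. So all coordinates of $v$ are positive almost everywhere under all these measures. Therefore
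$$\sum_wp^u(w)\int\frac{v_l}{v_k}\,\nu_{k,w}(dv)=\int\frac{v_l}{v_k}\,\nu_{k,u}(dv)=\frac1{p^u_k}\int v_l\,\nu_u(dv)=\frac{p^u_l}{p^u_k}.$$
This is (3), with coefficients
$$W_{kl}(w)=\mathbb E[\,g_l/g_k\mid Y=k,\ H_{1:m}=w\,].\tag{7}$$
They are positive, and the preceding identity shows that they are finite. Hence $m\ge m^*$.

**Part (b).** To see that $m^*<\infty$, keep one cell for each distinct belief, and take $\hat U$ and $M$ as in Appendix B. Let $z_u=p^u_l/p^u_k>0$. For large $m$, the matrix $M$ is invertible and $M^{-1}z$ is positive for all $k,l$. Then $W_{kl}(w)=(M^{-1}z)_{\hat U(w)}$ satisfies (3).

Now let $m=m^*$. We apply Lemma A.2 with the roles of labels and cells exchanged. On $\Omega=\mathcal Y^m$, define
$$\mu_k(w)=\mathbb P(H_{1:m}=w\mid Y=k),\qquad\xi_k(w)=\mathbb P(U\mid Y=k,H_{1:m}=w).$$
The mean of $\xi_k$ is $\bar\xi_k=\mathbb P(U\mid Y=k)$. By (3), for each cell $u$,
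$$\sum_w\mu_k(w)W_{kl}(w)\,\xi_k(w)_u=\mathbb P(U=u\mid Y=k)\,\frac{p^u_l}{p^u_k}=\frac{\mathbb P(Y=l)}{\mathbb P(Y=k)}\,(\bar\xi_l)_u .$$
Summing over $u$ shows that $W_{kl}\,\mathbb P(Y=k)/\mathbb P(Y=l)$ has mean one under $\mu_k$. It is therefore a tilt that moves the mean of $\xi_k$ to $\bar\xi_l$. By Lemma A.1, the hypothesis of Lemma A.2 holds.

The resulting $v_j$, $\kappa_k$ and $\eta$ depend only on the human. Put $\epsilon_0=\eta/4$, and apply part (ii) of the lemma to the confusion matrix of $\hat y$. Sample $J\sim\tilde\kappa_{\hat y(S)}(\cdot\mid H_{1:m})$. The law of $J$ given $(Y,U,H_{1:m})$ is then $\kappa_Y(\cdot\mid H_{1:m})$.

By (5), $\mathbb P(U\mid Y=k,J=j)=v_j$ for every $k$. Thus $U\perp Y\mid J$. The forecast $g=\mathbb P(Y\mid J)$ equals $\mathbb P(Y\mid J,U)$, so it is calibrated w.r.t. $\Phi_h$.

**Part (c).** Let $r_k=p'_k/p_k$. Its extreme values are $e^{d_+}$ and $e^{-d_-}$, and $d_+,d_->0$. Divide (3) at $p'$ by (3) at $p$. This shows that $r_l/r_k$ is the average of $\prod_ir_{w_i}$ with weights proportional to $W_{kl}(w)p(w)$.

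Averages with strictly positive weights fill exactly the open interval $(e^{-md_-},e^{md_+})$. Conversely, any such weights can be scaled to satisfy (3) at $p$. So (3) can be solved at both $p$ and $p'$ if and only if every $r_l/r_k$ lies in this interval. The extreme ratios are $e^{\pm(d_++d_-)}$, so the condition is
$$d_++d_-<m\min\{d_+,d_-\}.$$
Equivalently, $m>1+\max\{d_+/d_-,d_-/d_+\}$. This proves the bound and the equality case.

For $K=2$, write (3) in terms of the odds $o=p_2/p_1$:
$$o(1+o)^m=\sum_wW_{12}(w)\,o^{\#\{i:\,w_i=2\}}.$$
The difference of the two sides is a monic polynomial of degree $m+1$. So there are at most $m+1$ distinct beliefs. ∎

## D Proof of Proposition 3.4

We reduce to the classical argument that a nontrivial Bayes estimator cannot be unbiased [16]. Suppose $g^*$ is calibrated, and fix $k\ne l$. On $H_{1:m}=w$,
$$\frac{g^*_l}{g^*_k}=\frac{\mathbb P(Y=l\mid w)}{\mathbb P(Y=k\mid w)}\cdot\frac{dP_l}{dP_k}(S).$$
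Let $Z=p^U_l/p^U_k$. The coefficients (7) are then
$$W_{kl}(w)=\frac{\mathbb P(Y=l\mid w)}{\mathbb P(Y=k\mid w)}=\mathbb E[Z\mid Y=k,H_{1:m}=w].$$

Work conditionally on $Y=k$, where $Z$ is integrable, and put $W=W_{kl}(H_{1:m})$. We have $W=\mathbb E[Z\mid H_{1:m}]$, and (3) gives $Z=\mathbb E[W\mid U]$. Two applications of Jensen's inequality give
$$\mathbb E\sqrt W\ge\mathbb E\sqrt Z\ge\mathbb E\sqrt W .$$
Strict concavity forces $W=Z$ almost surely. Every pair $(u,w)$ has positive probability, so $Z$ is constant. As $k$ and $l$ were arbitrary, all beliefs coincide, a contradiction. ∎

## E Proof of Theorem 4.2

### E.1 Part (a)

**Decodability.** Suppose $\hat e$ exists and $\sum_kc_kP_k(\cdot\mid t)=0$. Integrating $\hat e$ gives $c=0$.

Conversely, suppose the laws are linearly independent. On cell $t$, let $\phi_k$ be the density of $P_k(\cdot\mid t)$ with respect to $\pi=\sum_lP_l(\cdot\mid t)$, chosen so that $\phi(s)\in\Delta^{K-1}$. The Gram matrix $G=\int\phi\phi^\top d\pi$ is symmetric and invertible, and $G\mathbf 1=\mathbf 1$. So $\hat e=G^{-1}\phi$ is bounded and sums to one. Its mean under $P_k(\cdot\mid t)$ is $G^{-1}Ge_k=e_k$.

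**The rule is well defined.** Since $B\ge1$, we have $\varepsilon\le1/3$. Hence $|\rho-1|\le2\varepsilon/(1-\varepsilon)\le1/B$, and
$$\sum_k\hat e_k\,\rho(N_k,n_k)=1+\sum_k\hat e_k\big(\rho(N_k,n_k)-1\big)\ge0 .$$
Let $I_N=\{j:|2j-N-1|\le\varepsilon(N+1)\}$. This subset of $\{1,\dots,N\}$ is invariant under $j\mapsto N+1-j$. On it,
$$b_N(j)\rho(N,j)=b_N(j-1)=b_N(N+1-j).$$
So $b_N(\cdot)\rho(N,\cdot)$ is a probability mass function, and therefore so is (4).

**The shift is nearly exact.** Let $Z=(2j-N-1)/(N+1)$. For $0\le j\le N+1$,
$$b_N(j-1)-b_N(j)=2\,b_{N+1}(j)\,Z .$$
When $j\sim b_{N+1}$, the variable $Z$ is the mean of $N+1$ independent uniform signs. Thus
$$\sum_j\big|b_N(j)\rho(N,j)-b_N(j-1)\big|=2\,\mathbb E\big[\,|Z|\,\mathbb I[|Z|>\varepsilon]\ \big|\ N\big].$$
Let $N\sim\mathrm{Poisson}(2\lambda)$ with $\lambda>0$. Then $\mathbb EZ^2=\mathbb E\frac1{N+1}\le\frac1{2\lambda}$. Hoeffding's inequality gives
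$$\mathbb P(|Z|>\varepsilon)\le2\,\mathbb Ee^{-\varepsilon^2N/2}=2\exp\big(-2\lambda(1-e^{-\varepsilon^2/2})\big)\le2e^{-\lambda\varepsilon^2/2}.$$
By Cauchy–Schwarz,
$$\mathbb E\sum_j\big|b_N(j)\rho(N,j)-b_N(j-1)\big|\le2\lambda^{-1/2}e^{-\lambda\varepsilon^2/4}.\tag{8}$$

**Calibration error.** Condition on a cell with belief $p$, and put $\lambda_k=mp_k/4$. First ignore the truncation in step 1. The $N_k$ are then independent $\mathrm{Poisson}(2\lambda_k)$ variables, independent of $(S,Y)$.

Averaging (4) over $S$ shows that, given $Y=k$, $T=t$ and the counts, $n$ has mass function $\rho(N_k,n_k)\prod_lb_{N_l}(n_l)$. Average this over the counts and call the result $\mu_k$. Let $\mu=\bigotimes_l\mathrm{Poisson}(\lambda_l)$, and let $\mu_k^+$ be $\mu$ shifted by $e_k$. Both $\mu_k$ and $\mu_k^+$ are product laws, and they differ only in coordinate $k$. So for $p_k>0$, inequality (8) bounds $\|\mu_k-\mu_k^+\|_1$.

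The law of $(Y,T,n)$ is $Q(k,t,n)=p_kL_k(t)\mu_k(n)$. Compare it with
$$Q^+(k,t,n)=p_kL_k(t)\mu^+_k(n)=\tfrac4m\,n_kL_k(t)\,\mu(n).$$
Step 3 gives $Q^+(\cdot,t,n)=g(t,n)\,Q^+(t,n)$. Since $(g,T)$ is a function of $(T,n)$, Jensen's inequality and the triangle inequality bound the error in this cell by
$$\sum_{t,n}\big\|Q(\cdot,t,n)-g(t,n)Q(t,n)\big\|_1\le2\|Q-Q^+\|_1\le8\sum_k\sqrt{p_k/m}\;e^{-mp_k/(144B^2)} .$$
Truncation has probability at most $(e/4)^{m/2}\le e^{-m/6}$. It changes $Q$ by at most $2e^{-m/6}$ in $\ell_1$, and so adds at most $4e^{-m/6}$ to the bound. Averaging over cells proves the first inequality.

For the second, use $\sqrt x\,e^{-x}\le(2e)^{-1/2}$ and $e^{-m/6}\le6/(em)$. Since $BK\ge2$, the bound is at most
$$\frac{96BK}{\sqrt{2e}\,m}+\frac{24}{em}\le\frac{46BK}m .$$

### E.2 Part (b)

By Jensen's inequality, it suffices to treat constant $\Psi$. Choose a probability measure $\pi$ with $P_k\ge\beta\pi$ for all $k$. Put $\theta=1/(4\max\{m,K\})$. Let $U$ be uniform on $\{0,1\}^{K-1}$, with $p^u_k=\theta u_k$ for $k<K$ and the remaining mass on label $K$.

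Fix a rule. Let $R_u$ be the law of its output when $S\sim\pi$ and the draws come from $p^u$. For every label $l$ and measurable set $A$,
$$\mathbb P(Y=l,\ g\in A\mid U=u)\ge\beta\,p^u_l\,R_u(A).$$
Write $\mathrm{err}_k(u)=\mathbb E\big[\,|\mathbb P(Y=k\mid g,U)-g_k|\ \big|\ U=u\big]$.

Let $u,u'$ differ only in coordinate $k$, with $u_k=0$. The total variation distance between $R_u$ and $R_{u'}$ is at most $m\theta\le1/4$. Put $\tau=2\beta\theta/5$ and $A=\{v:v_k\le\tau\}$. Then
$$\mathrm{err}_k(u)=\mathbb E[g_k\mid u]\ge\beta\tau R_u(A^c),$$
$$\mathrm{err}_k(u')\ge\mathbb E\big[(\mathbb I[Y=k]-g_k)\,\mathbb I[g\in A]\ \big|\ u'\big]\ge\beta\theta R_{u'}(A)-\tau .$$
Either $R_u(A^c)\ge1/4$ or $R_{u'}(A)\ge1/2$. In both cases, $\mathrm{err}_k(u)+\mathrm{err}_k(u')\ge\beta^2\theta/10$. Averaging over such pairs and summing over $k<K$ gives
$$\mathrm{CE}(g)\ge\frac{(K-1)\beta^2\theta}{20}\ge\frac{\beta^2}{160}\min\{1,K/m\}.$$

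### E.3 Part (c)

**Upper bound.** Let $\hat p$ be the empirical distribution of the draws, and output $g_k\propto\hat p_kL_k(T)$. We have $\mathbb P(Y=k\mid H_{1:m},U,T)\propto p^U_kL_k(T)$. For nonzero nonnegative vectors $x,\hat x$,
$$\|x\|_1\,\Big\|\frac{x}{\|x\|_1}-\frac{\hat x}{\|\hat x\|_1}\Big\|_1\le2\|x-\hat x\|_1 .$$
Apply this with $x_k=p_k^UL_k(t)$ and $\hat x_k=\hat p_kL_k(t)$, and sum over $t$. This gives $\mathrm{CE}(g)\le2\,\mathbb E\|\hat p-p^U\|_1\le2\sqrt{K/m}$.

**Lower bound.** By part (a), there are a cell $t$ and a vector $c$ with $\|c\|_\infty=1$ such that the measure $\sum_kc_kP_k$ vanishes on all subsets of $\{\Psi=t\}$. Put
$$d_k=c_kL_k(t),\qquad\sigma=\frac1K\sum_kd_k^2\in(0,1],\qquad\delta=\frac12\sqrt{\sigma/m}.$$
Then $\sum_kd_k=0$. Take two equally likely cells, with $p^0_k=1/K$ and $p^1_k=(1+\delta d_k)/K$.

Fix a rule, and let $\mathrm{err}(u)$ be its calibration error given $U=u$. Define
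$$\nu_u(A)=\mathbb P(g\in A,\ T=t\mid U=u),\qquad\ell_u(v)=\sum_k\frac{c_kv_k}{Kp^u_k}.$$
For every measurable $A$,
$$\sum_k\frac{c_k}{p^u_k}\,\mathbb P(Y=k,\ g\in A,\ T=t\mid u)=\sum_kc_k\int_{\Psi=t}\mathbb P(g\in A\mid u,s)\,P_k(ds)=0 .$$
So $\ell_u$ vanishes almost surely at $\mathbb P(Y\mid g,U=u,T=t)$. The coefficients of $\ell_0$ and $\ell_1$ are at most 1 and 2 in absolute value. Hence
$$\int|\ell_0|\,d\nu_0\le\mathrm{err}(0),\qquad\int|\ell_1|\,d\nu_1\le2\,\mathrm{err}(1).\tag{9}$$

Let $\psi(v)=\sum_kc_kd_kv_k$. Since $c_kd_k=c_k^2L_k(t)\in[0,1]$, we have $0\le\psi\le1$ on the simplex, and
$$\ell_0(v)-\ell_1(v)=\sum_k\frac{\delta c_kd_kv_k}{1+\delta d_k}\ge\frac\delta2\,\psi(v),\qquad\int\psi\,d\nu_0\ge\sigma-\mathrm{err}(0).\tag{10}$$

In both cells, $(g,T)$ is generated from $(Y,H_{1:m})$ by the same kernel. Also $\mathrm{KL}(p^1\|p^0)\le\chi^2(p^1\|p^0)=\delta^2\sigma$. By Pinsker's inequality, $\nu_0-\nu_0\wedge\nu_1$ has mass at most
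$$\sqrt{(m+1)\delta^2\sigma/2}\le\sigma/2 .$$
Integrate the first inequality in (10) against $\nu_0\wedge\nu_1$, and use (9) and the second inequality in (10). This gives
$$\mathrm{err}(0)+2\,\mathrm{err}(1)\ge\frac\delta2\Big(\frac\sigma2-\mathrm{err}(0)\Big).$$
Since $\delta\le1/2$, it follows that
$$\mathrm{CE}(g)=\frac{\mathrm{err}(0)+\mathrm{err}(1)}2\ge\frac{\delta\sigma}{16}=\frac{\sigma^{3/2}}{32\sqrt m}.\qquad∎$$
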